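# Local likelihood estimation in all exponential families by a single weighted mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-parameter exponential family, the local likelihood ratio at the weighted sample mean exceeds $\lambda$ with probability at most $2e^{-\lambda}$. Neither the estimate nor the bound depends on the family. With two parameters there is no such bound for the sample mean or for any trimmed mean. We restore it in every dimension $d$ by lowering some of the weights according to a rule that sees only the observed sufficient statistics. Given $\delta\in(0,1/2]$ and total weight $N$, the rule keeps weight at least $(1-\delta)N-\ell$, where $\ell=O(d\log 2d)$. For independent observations with an arbitrary common law, the new likelihood ratio exceeds $\lambda$ with probability at most $\delta^{-6\ell}e^{-\lambda}$. Hence, for $n\ge4\ell$, one estimator of the mean parameter has expected Kullback–Leibler divergence $O(d\log(2d)/n)$ from the estimate to the truth in all $d$-parameter families at once. This is optimal up to the factor $\log 2d$. The estimator is computable in expected polynomial time, with no access to the family.

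**Keywords:** adaptive weights, local likelihood, exponential family, Wilks phenomenon, Cramér transform, sample compression

**AMS Subject Classification:** 62F10, Secondary: 62G08, 60F10

## 1 Introduction

Polzehl and Spokoiny (2002), cited below as PS2002, treat regression, binary response, Poisson, exponential and volatility models by one smoothing procedure. Two facts make this possible. The local maximum likelihood estimate (MLE) of the mean parameter is always the weighted average $\widehat\theta$ of the sufficient statistic. Moreover, by Theorem 11.1 of PS2002,

$$\mathbf P\big(N\,Q(\widehat\theta,\theta)>\lambda\big)\le 2e^{-\lambda},\tag{1.1}$$

where $N$ is the sum of the weights and $Q$ is the Kullback–Leibler divergence. The bound holds for every one-parameter family, every $\theta$ and all deterministic weights in $[0,1]$; see also Polzehl and Spokoiny (2006). For several parameters, PS2002 anticipate a similar result under more complicated conditions.

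Many multiparameter bounds have been obtained. They impose conditions on the Fisher information, on higher derivatives or on density ratios; see Barron and Sheu (1991), Spokoiny (2012), Maillard (2018) and Ostrovskii and Bach (2021). Unconditional bounds are known for particular models, such as the multinomial (Agrawal, 2020) and logistic regression (Chardon, Pathak and Zhivotovskiy, 2026). The closest general results concern $\rho$-estimators (Baraud, Birgé and Sart, 2017; Baraud and Chen, 2020). These need no regularity and have squared Hellinger risk of order $d\log(en/d)/n$. However, they solve a nonconvex minimax problem built from the densities of the given family, and a Hellinger bound does not control $Q$.

This paper shows that (1.1) extends to every dimension with no conditions, and with an estimator that still does not depend on the family. The estimator is a weighted mean. Its weights are obtained by lowering the given ones, using only the linear relations among the observed sufficient statistics. The exponent $e^{-\lambda}$ is unchanged, and the constant in front is independent of the sample size. The dominating measure may be unknown, and no normalizing constant is evaluated. Since every distribution on $\mathbb R^d$ generates an exponential family, the result is a statement about all distributions.

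The main step is geometric. In any finite configuration of vectors, one can change $O(d\log 2d)$ weights and discard $O(d)$ vectors so that the discarded ones describe the size of the rest in all directions. The description takes few bits even if the vectors differ by arbitrarily many orders of magnitude.

Several tools are borrowed. Averaging in groups is familiar from the median of means (Nemirovsky and Yudin, 1983). Lowering weights to reduce leverages follows Cohen et al. (2015) and is related to Maronna (1976) and Forster (2002). We use barycentric spanners (Awerbuch and Kleinberg, 2008) and random contraction (Karger and Stein, 1996). Rescaling by shortest paths occurs in Dadush et al. (2020). The probabilistic step combines sample compression (Littlestone and Warmuth, 1986) with averaging over a prior (McAllester, 1999).

Section 2 sets up the problem, and Section 3 shows why the usual weights fail. The procedure is given in Section 4 and the main theorem in Section 5. Sections 6 and 7 apply it to varying coefficient models and to the propagation condition. Section 8 discusses sharpness and limitations. Section 9 proves the main theorem.

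## 2 Model and problem

Let $U$ be a statistic with values in $\mathbb R^d$. Consider the densities

$$p(y,\upsilon)=\exp\{\upsilon^\top U(y)-\Lambda(\upsilon)\}$$

with respect to a $\sigma$-finite measure, where $\upsilon$ ranges over all points at which the normalizing term $\Lambda$ is finite. We observe independent $Y_1,\dots,Y_n$ and put $U_i=U(Y_i)$.

**Example 2.1. [Local mean and covariance]** The $Y_i$ are Gaussian vectors, and $U(y)$ consists of the entries of $y$ and $yy^\top$.

**Example 2.2. [Local Ising model]** Here $y$ is a vector of signs, and $U(y)$ lists the products $y_jy_{j'}$ over the edges of a graph. The Fisher information can be arbitrarily ill-conditioned, and $\Lambda$ is in general hard to compute.

**Example 2.3. [Unknown carrier]** The statistic $U$ is specified, but the dominating measure is a nuisance parameter.

A local model is a collection $W=(w_1,\dots,w_n)$ of weights in $[0,1]$. Put $N=\sum_iw_i$ and $\widehat\theta=N^{-1}\sum_iw_iU_i$. For a distribution $F$ on $\mathbb R^d$, define its Cramér transform

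$$Q(t,F)=\sup_{a\in\mathbb R^d}\Big\{a^\top t-\log\int e^{a^\top u}F(du)\Big\}\in[0,\infty].$$

If $F_\upsilon$ is the law of $U$ under $P_\upsilon$, the local likelihood ratio statistic is

$$L^*(W,\upsilon):=\sup_{\upsilon'}\sum_iw_i\log\frac{p(Y_i,\upsilon')}{p(Y_i,\upsilon)}=N\,Q(\widehat\theta,F_\upsilon).\tag{2.1}$$

Products of this form are read as zero when the total weight is zero.

If $t$ is the mean of $U$ under $P_{\upsilon'}$, then $Q(t,F_\upsilon)=\mathrm{KL}(P_{\upsilon'}\,\|\,P_\upsilon)$. This is the loss in (1.1). Other values of $t$, such as a vanishing Poisson average, are covered by Csiszár and Matúš (2008). They show that whenever $Q(t,F_\upsilon)$ is finite, there is a distribution $R_t$ in the variation closure of the family, not depending on $\upsilon$, with $\mathrm{KL}(R_t\,\|\,P_\upsilon)\le Q(t,F_\upsilon)$ for all $\upsilon$.

The problem is therefore to find one function $\widetilde\theta$ of $W$ and $U_1,\dots,U_n$ for which $Q(\widetilde\theta,F)$ is of order $1/N$, whatever the common law $F$ of the $U_i$.

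## 3 Why the weights must be adapted

The average $\widehat\theta$ does not solve this problem for $d=2$. Deleting observations does not help, however they are selected.

**Proposition 3.1.** *Take $U(y)=(y,y^2)$ and the dominating measure $dy/(y\log^2y)$ on $(0,1/e)$. For all $\gamma>0$ and $\lambda>0$ there is a parameter $\upsilon$ such that*

$$Q\Big(\sum_i\pi_iU(y_i),F_\upsilon\Big)>\lambda$$

*for all points $y_i\in(0,1/e)$ and all probability vectors $\pi$ whose nonzero entries are at least $\gamma$.*

*Proof.* Let $\upsilon=(-s,0)$ with $s\ge e^2$. The variable $-\log Y$ has density proportional to $z^{-2}\exp(-se^{-z})$ on $z>1$. The normalizing integral is at least $1/(e\log s)$. Considering $z\ge\frac12\log s$ and $z<\frac12\log s$ separately, we bound the density by

$$\beta_s=e\log s\cdot\max\{4/\log^2s,\ e^{-\sqrt s}\},$$

which tends to zero as $s\to\infty$.

Let $y_*$ be the largest $y_i$ with $\pi_i>0$. For $K\ge1$, the function $g(y)=K(2y/y_*-y^2/y_*^2)$ is linear in $U$, and $\sum_i\pi_ig(y_i)\ge\gamma K$. Also $g\le K$ everywhere and $g\le1$ outside $(y_*/(2K),2y_*)$. Hence the Cramér transform is at least

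$$\gamma K-\log\big(e+e^K\beta_s\log 4K\big).$$

Take $K$ large and then $s$ large. $\square$

This family is regular and has a bounded sufficient statistic. So even for such families, a successful weighted mean must be allowed positive weights that are arbitrarily small.

## 4 Adaptive reduction of the weights

### 4.1 Preliminaries

For a fixed point $t$, Chernoff's inequality shows that a weighted mean is unlikely to equal $t$ when $Q(t,F)$ is large. We want to integrate this bound over $t$. This requires a box that contains the weighted sum and is determined by observations not entering the sum. It also requires that varying the weights moves the sum over a noticeable fraction of the box.

Discarded observations can supply the axes of the box. The difficulty lies in the side lengths, which have unbounded range. We arrange that each side length is determined, up to a controlled factor, by an earlier one and by two coordinates of a discarded vector. The discarded vectors must be chosen so that the others still fill the box.

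The *Gram matrix* of a finite system $(v_b)$ is $\Gamma=\sum_bv_bv_b^\top$, regarded as an operator on the span of the system. The *leverage* of $v_b$ is

$$v_b^\top\Gamma^{-1}v_b=\sup_{u:\,u^\top\Gamma u>0}\frac{(u^\top v_b)^2}{u^\top\Gamma u}.$$

The leverages sum to the rank. Fix $\delta\in(0,1/2]$ and set

$$D=d+1,\quad k=\lceil300\log 2D\rceil,\quad \ell=(4k+3)D,\quad m=\lceil\ell/\delta\rceil,\quad\varepsilon=m^{-3D}.\tag{4.1}$$

### 4.2 The procedure

Section 9 shows that all the choices required below exist.

**1. Grouping.** Assign the indices $i=1,\dots,n$ in turn to the currently lightest of $m$ groups $G_1,\dots,G_m$. Each group then has weight at most $N/m+1$. Put

$$x_b=\sum_{i\in G_b}w_i\,(1,U_i)\in\mathbb R^D.$$

**2. Balancing.** Choose $M\subseteq\{1,\dots,m\}$ maximizing $|M|-4k\operatorname{rank}(x_b:b\in M)$. Let $E$ be the span of these vectors and $r=\dim E$. Set $s_b=1$ on $M$ and $s_b=0$ elsewhere. If $r=0$, put $q_b=s_b$ and go to step 7. Otherwise, as long as some $s_bx_b$ has leverage above $1/k$ in the system $(s_bx_b)_{b\in M}$, halve that $s_b$.

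**3. Coordinates.** Split $M$ into $M_0$ and $M_1$ so that the Gram matrix of each part is at least a quarter of that of $(s_bx_b)_{b\in M}$. Choose $A=(a_1,\dots,a_r)$ in $M_0$ so that $(s_{a_j}x_{a_j})$ is a basis of $E$ in which all $s_bx_b$, $b\in M_0$, have coordinates in $[-2,2]$. For $b\in M$ write

$$x_b=\sum_{j=1}^rx_{bj}\,x_{a_j},\qquad z_{bj}=\frac{s_bx_{bj}}{s_{a_j}},\qquad \bar z_{bj}=z_{bj}\mathbf 1(|z_{bj}|\ge\varepsilon).$$

**4. Cells.** Start with $I=\{1,\dots,r\}$. Restrict the rows $\bar z_b$, $b\in M_1$, to the coordinates in $I$. Find a nonempty *cell* $C\subseteq I$ and disjoint sets $J_C,R_C\subseteq M_1$ whose restricted rows are nonzero and supported in $C$, with the following properties.

- (a) $|J_C|\le|C|-1$, and $C$ becomes a connected graph when two coordinates are joined if both lie in the support of a row from $J_C$.
- (b) $R_C$ is nonempty, and for every $b'\in R_C$ and every $v$ supported in $C$,
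$$\sum_{b\in R_C\setminus\{b'\}}(\bar z_b^\top v)^2\ge|v|^2/40.$$

Remove $C$ from $I$ and repeat until $I$ is empty.

**5. Lifting.** Choose integers $\nu_C\ge0$ with the largest possible sum subject to

$$s_b2^{\nu_C}\le1,\qquad|z_{bj}|\,2^{\nu_C-\nu_j}\le m\qquad(b\in R_C,\ 1\le j\le r)\tag{4.2}$$

for every cell $C$. Here $\nu_j$ is the value on the cell containing $j$. Order the cells anew, and choose *anchors* $b_C\in R_C$, so that for $b=b_C$

$$s_b2^{\nu_C}=1,\quad\text{or}\quad|z_{bj}|\,2^{\nu_C-\nu_j}>m/2\ \text{ for some $j$ in an earlier cell}.\tag{4.3}$$

**6. Multipliers.** For each cell choose $B_C\subseteq R_C\setminus\{b_C\}$ with $|B_C|=|C|$ and

$$\big|\det(\bar z_{bj})_{b\in B_C,\,j\in C}\big|\ge(40m)^{-|C|/2}.\tag{4.4}$$

Let $B$ be the union of the $B_C$. Let $O$ consist of $A$, all sets $J_C$ and all anchors. Put

$$q_b=0\ \ (b\in O),\qquad q_b=\tfrac12s_b2^{\nu_C}\ \ (b\in B_C),\qquad q_b=s_b\ \ \text{otherwise}.$$

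**7. Estimation.** For $i\in G_b$ set $\widetilde w_i=q_bw_i$. Return

$$\widetilde W=(\widetilde w_i),\qquad\widetilde N=\sum_i\widetilde w_i,\qquad\widetilde\theta=\widetilde N^{-1}\sum_i\widetilde w_iU_i.$$

If $\widetilde N=0$, let $\widetilde\theta=U_1$.

The results hold for every measurable way of making these choices, randomized or not. Taking the first admissible choice in a fixed enumeration gives a deterministic estimator. It is affine equivariant, because steps 2–6 are unaffected by an invertible linear map of $\mathbb R^D$.

## 5 Main result

**Theorem 5.1.** *Let $d,n\ge1$ and $\delta\in(0,1/2]$. Let $\ell$ be given by (4.1), and let the weights $w_i\in[0,1]$ be deterministic.*

*(i) For all data, $0\le\widetilde w_i\le w_i$ and $\widetilde N\ge(1-\delta)N-\ell$.*

*(ii) If $U_1,\dots,U_n$ are independent with an arbitrary common distribution $F$ on $\mathbb R^d$, then*

$$\mathbf E\exp\{\widetilde N\,Q(\widetilde\theta,F)\}\le\delta^{-6\ell}.$$

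*In particular, for every $d$-parameter exponential family, every $\upsilon$ and every $\lambda>0$,*

$$\mathbf P_\upsilon\big(L^*(\widetilde W,\upsilon)>\lambda\big)\le\delta^{-6\ell}e^{-\lambda}.$$

*(iii) For rational input, a randomized algorithm carries out the procedure exactly, in expected time polynomial in $1/\delta$ and the input length.*

**Corollary 5.2.** *Let all $w_i=1$, and let the $U_i$ be independent with an arbitrary common law $F$.*

*(i) If $n\ge4\ell$ and $\delta=1/4$, then for all $\lambda>0$*

$$\mathbf E\,Q(\widetilde\theta,F)\le\frac{17\ell}n,\qquad\mathbf P\Big(Q(\widetilde\theta,F)>\frac{17\ell+2\lambda}n\Big)\le e^{-\lambda}.$$

*(ii) If $n>2\ell$ and $\delta=\ell/n$, then for every Borel set $\mathcal A\subseteq\mathbb R^d$*

$$\mathbf P(\widetilde\theta\in\mathcal A)\le(n/\ell)^{6\ell}\exp\Big\{-(n-2\ell)\inf_{t\in\mathcal A}Q(t,F)\Big\}.$$

*Proof.* In (i), $\widetilde N\ge n/2$ and $12\log4<17$. In (ii), $\widetilde N\ge n-2\ell$. Apply the inequalities of Jensen and Markov to Theorem 5.1(ii). $\square$

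Part (ii) is Cramér's large deviation upper bound, with no assumption on the set or the distribution. For the ordinary sample mean this bound can fail even asymptotically, for a closed set in $\mathbb R^3$ (Dinwoodie, 1991).

## 6 Application to varying coefficient models

In a local model the observations are only approximately identically distributed. Let $U_i$ have law $F_i\ll F$, where $F$ is the law at the point of estimation. Measure the modeling bias by

$$\Delta=\sum_iw_i\Delta_i,\qquad\Delta_i=\log\int(dF_i/dF)^2\,dF\ \ge0.$$

**Theorem 6.1.** *For independent $U_i\sim F_i$ and deterministic weights,*

$$\mathbf E\exp\{\tfrac12\widetilde N\,Q(\widetilde\theta,F)\}\le\delta^{-6\ell}e^{\Delta/2}.$$

*In particular, if $N\ge4\ell$ and $\delta=1/4$, then $\mathbf E\,Q(\widetilde\theta,F)\le(34\ell+2\Delta)/N$.*

Suppose, for example, that the weights vanish outside a ball of radius $h$ and that $\Delta_i\le Kh^{2\beta}$ inside it. The risk is then at most $34\ell/N+2Kh^{2\beta}$. This is the usual balance of variance and squared bias, obtained without bounds on the Fisher information.

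## 7 Application to the propagation condition

Theorem 5.1 of PS2002 uses (1.1) to bound the penalties of adaptive weights smoothing in a homogeneous one-parameter model. We give a multiparameter counterpart.

Fix deterministic initial weights $w^{(0)}_{ij}\in[0,1]$, location weights $K^{(t)}_{ij}\in[0,1]$ and a memory parameter $\eta\in[0,1)$. For $t=1,\dots,t^*$ let

$$T^{(t)}_{ij}=\inf_\upsilon\big\{L^*(\widetilde W_i^{(t-1)},\upsilon)+L^*(\widetilde W_j^{(t-1)},\upsilon)\big\},$$

$$w^{(t)}_{ij}=\eta\,w^{(t-1)}_{ij}+(1-\eta)\,K^{(t)}_{ij}\,K_s\big(T^{(t)}_{ij}/\lambda\big).$$

Here $\widetilde W_i^{(t)}$ is obtained from $(w^{(t)}_{ij})_j$ by the deterministic version of our procedure. The penalty is the two-sample statistic (3.3) of PS2002, evaluated at the reduced weights. We assume that $K_s$ takes values in $[0,1]$ and equals one on $[0,1]$. Kernels with such a plateau are used in later versions of the method; see Becker and Mathé (2013).

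**Corollary 7.1.** *Let the $Y_i$ be independent with common law $P_\upsilon$ from any $d$-parameter exponential family, and let*

$$\lambda\ge12\ell\log(1/\delta)+2\log(n^2t^*).$$

*With probability at least $1-1/n$, all weights $w^{(t)}_{ij}$ equal those obtained with $K_s\equiv1$.*

*Proof.* The weights obtained with $K_s\equiv1$ are deterministic. Apply Theorem 5.1 to these $nt^*$ local models with $t<t^*$. With probability at least $1-1/n$, all their reduced versions satisfy $L^*(\cdot,\upsilon)\le\lambda/2$. On this event, agreement of the two recursions at step $t-1$ gives $T^{(t)}_{ij}\le\lambda$, and hence agreement at step $t$. $\square$

## 8 Sharpness and limitations

**The risk is optimal up to $\log 2d$.** In the Gaussian shift family, $Q(t,F)=|t-\theta|^2/2$ and the minimax risk is $d/(2n)$, even when the family is known.

**At least order $d$ observations are needed.** If $n\le d/2$, every estimator has $\mathbf P(Q(\widetilde\theta,F)=\infty)>0$ for some compactly supported $F$. To see this, consider samples on the curve $(y,y^2,\dots,y^d)$, $0\le y\le1$. If for some sample the estimator leaves its convex hull with positive probability, take $F$ to be the empirical law of that sample. Otherwise take $y$ uniform. The polynomial $g(y)=-\prod_i(y-y_i)^2$ is affine in $U$, and this affine function vanishes on the hull. Since $\int e^{Kg}\,dy\to0$ as $K\to\infty$, the loss is infinite.

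**What is not shown.** We do not know whether an estimator ignorant of the family can avoid the factor $\log 2d$. The constants in (4.1) are far too large for practical calibration. The algorithm returns the mean parameter, and converting it to a natural parameter is a separate, family-specific task. Finally, the divergence is taken in the order used in (1.1). The opposite order, raised by Le Priol et al. (2021), is not treated.

## 9 Appendix

Throughout, $k\ge400$, $m\ge2\ell$ and $r\le D\le m/1000$. Until Section 9.4 the vectors $x_b$ are arbitrary and nonrandom. We assume $r\ge1$ unless stated otherwise.

### 9.1 Balancing and coordinates

**Lemma 9.1.** *Step 2 terminates, and at most $4kD$ indices have $s_b\ne1$. The number of halvings is at most $3k\log(\det\Gamma_{\rm in}/\mu^2)$. Here $\Gamma_{\rm in}$ is the initial Gram matrix and $\mu$ is the smallest absolute determinant of a basis of $E$ drawn from $(x_b)_{b\in M}$, both computed in the same coordinates.*

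*Proof.* Maximality of $M$ gives $m-|M|\le4k(D-r)$, also when $r=0$. It further gives

$$|M\setminus M'|\ge4k\big(r-\operatorname{rank}(x_b:b\in M')\big)\qquad\text{for }M'\subseteq M.\tag{9.1}$$

A halving decreases the Gram matrix $\Gamma$. The halved vector therefore keeps leverage above $1/(4k)$, and no other leverage decreases. Thus every vector that has ever been halved has leverage above $1/(4k)$, and there are at most $4kr$ such vectors. This proves the count.

Suppose that $s_b=2^{-h_b}$ after $h=\sum_bh_b$ halvings. Halving a vector of leverage $\tau>1/k$ multiplies $\det\Gamma$ by $1-3\tau/4$, so

$$\det\Gamma\le e^{-3h/(4k)}\det\Gamma_{\rm in}.$$

Choose a basis greedily in order of increasing $h_b$. For each integer $t\ge1$, the number of its members with $h_b\ge t$ is $r-\operatorname{rank}(x_b:h_b<t)$. By (9.1) this is at most $\#\{b:h_b\ge t\}/(4k)$. Summing over $t$ shows that the $h_b$ of this basis add up to at most $h/(4k)$. The Cauchy–Binet formula gives $\det\Gamma\ge4^{-h/(4k)}\mu^2$. Since $(3-\log4)/4>1/3$, the bound on $h$ follows. $\square$

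We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let independent positive semidefinite matrices of order at most $D$ have norms at most $\alpha$, and let their expectations sum to half the identity. Then their sum has an eigenvalue below $1/4$ with probability at most $De^{-1/(16\alpha)}$. Normalizing by $\Gamma^{-1/2}$ gives the next lemma.

**Lemma 9.2.** *Let a system of rank at most $D$ have Gram matrix $\Gamma$ and leverages at most $\alpha$. Keep each vector independently with probability $1/2$. With probability at least $1-De^{-1/(16\alpha)}$, the kept vectors have Gram matrix at least $\Gamma/4$.*

**Lemma 9.3.** *Step 3 is possible, and $|z_{bj}|\le m$ for all $b\in M$ and all $j$. The system $(\bar z_b)_{b\in M_1}$ has Gram matrix at least $\mathrm{Id}/5$ and leverages at most $5/k$.*

*Proof.* By Lemma 9.2 with $\alpha=1/k$, a random split works with probability above $1/2$. Start from any basis within $M_0$. If another vector of $M_0$ has a coordinate outside $[-2,2]$, exchange it for the corresponding basis vector. This more than doubles the absolute determinant, so the exchanges terminate.

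In the resulting coordinates, let $\Gamma,\Gamma_0,\Gamma_1$ be the Gram matrices of the $z_b$ over $M,M_0,M_1$. The unit vectors are among the $z_b$, so $\Gamma\succeq\mathrm{Id}$. From $\Gamma\preceq4\Gamma_0$ we get $z_{bj}^2\le16m\le m^2$.

Let $Z$ and $\bar Z$ have rows $z_b$ and $\bar z_b$, $b\in M_1$. From $\Gamma_1\succeq\Gamma/4$ we get

$$|Zv|\ge|v|/2,\qquad|z_b^\top v|\le2k^{-1/2}|Zv|.$$

Also $|(Z-\bar Z)v|\le\varepsilon m|v|\le|Zv|/m$. Hence $|\bar Zv|\ge0.99|Zv|$ and $|\bar z_b^\top v|\le2.1k^{-1/2}|Zv|$. The last two assertions follow. $\square$

### 9.2 Cells and anchors

Restricting the rows to a subset $I$ of the coordinates amounts to considering only vectors $v$ supported in $I$. This cannot lower the smallest eigenvalue or raise a leverage. The bounds of Lemma 9.3 therefore hold unchanged at every pass of step 4.

**Lemma 9.4.** *Let the rows $f_b\in\mathbb R^I$, where $1\le|I|\le D$, have Gram matrix $G\succeq\mathrm{Id}/5$ and leverages at most $5/k$. Then sets $C,J_C,R_C$ as in step 4 exist.*

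*Proof.* Give each row an independent exponential clock of rate one. Start with the partition of $I$ into singletons. When a clock rings, merge all classes that meet the support of its row. Call a row *crossing* if its support meets at least two current classes. Stop at the first time $\sigma$ at which there are at most $kc/50$ crossing rows, where $c$ is the current number of classes. This happens at the latest when $c=1$.

The clock of a crossing row has not yet rung. Before stopping, mergers therefore occur at rate at least $kc/50$. Consequently

$$\mathbf E\sigma\le\sum_{c=2}^{D}\frac{50}{kc}\le\frac{50\log D}k\le\frac16,\qquad\mathbf P(\sigma>\log2)\le\frac14.$$

Let $R$ be the set of rows whose clocks have not rung by time $\log2$. By Lemma 9.2, its Gram matrix is at least $G/4$, except with probability at most $De^{-k/80}\le1/4$. So with probability at least $1/2$ this bound holds and $\sigma\le\log2$. Fix such an outcome and consider the $c$ classes at time $\sigma$.

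For a class $C$, let $J_C$ consist of the rows that caused the mergers forming $C$. It satisfies (a) and is disjoint from $R$. Let $R_C$ consist of the nonzero rows of $R$ supported in $C$. We claim that some class satisfies (b).

If not, each class has a unit vector $v_C$ supported in $C$ and a set $X_C\subseteq R_C$ with at most one element such that

$$\sum_{b\in R_C\setminus X_C}(f_b^\top v_C)^2<1/40.\tag{9.2}$$

Let $X$ be the union of all $X_C$ and all crossing rows. Its total leverage is at most

$$\frac5k\Big(\frac k{50}+1\Big)c\le\frac c8.$$

The $v_C$ span a space of dimension $c$. Take a basis of this space that is orthonormal for the inner product defined by $G$. By Bessel's inequality, the sum of $(f_b^\top v)^2$ over this basis is at most the leverage of $f_b$. Some basis vector $v$ therefore satisfies

$$v^\top Gv=1,\qquad\sum_{b\in X}(f_b^\top v)^2\le1/8.$$

Since $|v|^2\le5$, it follows that

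$$\sum_{b\in R\setminus X}(f_b^\top v)^2\ge\frac14-\frac18\ge\frac{|v|^2}{40}.$$

On the other hand, write $v=\sum_C\gamma_Cv_C$. Every nonzero row of $R\setminus X$ is supported in a single class. By (9.2), the same sum is strictly less than $\sum_C\gamma_C^2/40=|v|^2/40$. This is a contradiction. $\square$

The rows $\bar z_b$ with $b\in J_C\cup R_C$ are nonzero on $C$ and vanish on all cells removed after $C$. Thus the sets $J_C\cup R_C$ are disjoint for different cells. They lie in $M_1$, so they also avoid $A$.

**Lemma 9.5.** *Steps 5 and 6 are possible.*

*Proof.* By Lemma 9.3, $\nu=0$ satisfies (4.2). Each $R_C$ is nonempty and its $s_b$ are positive, so the feasible set is finite. Hence a maximizer exists.

We order the cells one at a time. Let $\mathcal S$ be the set of cells not yet placed. Adding one to $\nu_C$ for all $C\in\mathcal S$ must violate (4.2) for some $C\in\mathcal S$ and $b\in R_C$. If the first constraint is violated, then $s_b2^{\nu_C}=1$, since $s_b$ is a power of two. If the second is violated at $j$, then the cell of $j$ is outside $\mathcal S$ and $|z_{bj}|2^{\nu_C-\nu_j}>m/2$. In either case place $C$ next and let $b_C=b$.

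To construct $B_C$, restrict the rows of $R_C\setminus\{b_C\}$ to $C$. Repeatedly take the row farthest from the span of those already taken. Property (b), applied to a unit vector orthogonal to that span, shows that each of the first $|C|$ distances is at least $(40m)^{-1/2}$. Their product gives (4.4). $\square$

### 9.3 A short description of the box

We define a list of possible side lengths from the vectors $(x_b)_{b\in O}$ alone. The definition applies to any set $O$ and any tuple $A=(a_1,\dots,a_r)$ in $O$.

If $(x_{a_j})$ is not a basis of the span of $(x_b)_{b\in O}$, let $\mathcal K(O,A)$ be empty. Otherwise let $x_{bj}$ be the coordinates in this basis, and put

$$x_{b0}=1,\qquad\kappa_0=0,\qquad H=\log_2(m/\varepsilon).$$

The list $\mathcal K(O,A)$ consists of those $\kappa\in\mathbb Z^r$ for which $0,1,\dots,r$ can be ordered, starting with $0$, in the following way. For each $j\ge1$ there are an earlier $j'$ and an index $b\in O$ with $x_{bj}x_{bj'}\ne0$ and

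$$\big|\kappa_j-\kappa_{j'}-\log_2|x_{bj}/x_{bj'}|\big|\le H.\tag{9.3}$$

Given the order, each successive entry has at most $rm(2H+1)$ possible values. Since $2H+1\le m^2$,

$$|\mathcal K(O,A)|\le r!\,(rm^3)^r\le m^{5D}.\tag{9.4}$$

**Lemma 9.6.** *For any output of the procedure, put*

$$\kappa_j=\log_2s_{a_j}+\nu_j,\qquad q^*_b=2q_b\ \ (b\in B),\qquad q^*_b=q_b\ \ (b\notin B).$$

*Then:*

*(i) all $q_b^*$ lie in $[0,1]$, and $V=\{b:q_b\ne1\}$ contains $O\cup B$ and has at most $\ell$ elements;*

*(ii) $|q^*_bx_{bj}|\le m2^{\kappa_j}$ for $b\in M$ and $1\le j\le r$;*

*(iii) $\big|\det(q^*_bx_{bj})_{b\in B,\,1\le j\le r}\big|\ge m^{-r}\,2^{\kappa_1+\dots+\kappa_r}$;*

*(iv) $\kappa\in\mathcal K(O,A)$.*

*Proof.* Part (i) follows from (4.2) and Lemma 9.1, since $|O|\le2r$ and $|B|=r$.

For $b\in J_C\cup R_C$ define

$$\zeta_{bj}=s_b2^{\nu_C}\,x_{bj}\,2^{-\kappa_j}=z_{bj}\,2^{\nu_C-\nu_j}.\tag{9.5}$$

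For $b\in B$ this equals $q_b^*x_{bj}2^{-\kappa_j}$, so (ii) is the second constraint in (4.2). For the other $b\in M$ we have $|q^*_bx_{bj}|2^{-\kappa_j}\le|z_{bj}|2^{-\nu_j}\le m$.

For (iii), the row and column factors in (9.5) cancel in the determinant, because $|B_C|=|C|$. It therefore suffices to show that $|\det(z_{bj})_{b\in B}|\ge m^{-r}$. In the order in which step 4 removed the cells, $(\bar z_{bj})_{b\in B}$ is block triangular. By (4.4),

$$|\det(\bar z_{bj})_{b\in B}|\ge(40m)^{-r/2}\ge2m^{-r}.$$

Replacing $\bar z$ by $z$ changes the determinant by at most $r!\,r\,\varepsilon\,m^{r-1}\le m^{-r}$. This proves (iii).

For (iv), take logarithms in the first equality of (9.5). This shows that (9.3) holds whenever $|\zeta_{bj}|$ and $|\zeta_{bj'}|$ both lie in $[\varepsilon,m]$. It also holds with $j'=0$ whenever $s_b2^{\nu_C}=1$ and $|\zeta_{bj}|\in[\varepsilon,m]$.

Go through the cells in the order of step 5. The anchor $b=b_C$ has $\bar z_{bj}\ne0$ for some $j\in C$, and there $|\zeta_{bj}|=|z_{bj}|\in[\varepsilon,m]$. By (4.2) and (4.3), this $j$ satisfies (9.3) with $j'=0$ or with $j'$ in an earlier cell. List it first. Then list the remaining coordinates of $C$ along a spanning tree of the graph in (a). Each edge comes from a row of $J_C$ whose two entries $\zeta=z$ have absolute values in $[\varepsilon,m]$, so it satisfies (9.3). All rows used belong to $O$. $\square$

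### 9.4 The deviation bound

**Theorem 9.7.** *Let $x_1,\dots,x_m$ be independent random vectors in $\mathbb R^D$, and let $q$ be produced by steps 2–6. Let $c_b\ge0$, and let $\mathcal U\subseteq\mathbb R^D$ contain $0$ and satisfy*

$$\mathbf Ee^{u^\top x_b}\le e^{c_b}\qquad\text{for all }u\in\mathcal U\text{ and all }b.$$

*Put $\Psi(t)=\sup_{u\in\mathcal U}u^\top t$ and $c=\sum_bc_b$. Then*

$$\mathbf E\exp\Psi\Big(\sum_bq_bx_b\Big)\le e^c\,(3em/\ell)^\ell\,m^{11D}\le e^c\,\delta^{-6\ell}.$$

*Proof.* The function $\Psi$ is nonnegative, convex and lower semicontinuous. For fixed sets $O\subseteq V$ with $|V|\le\ell$, consider the random polytope

$$\mathcal Z(O,V)=\Big\{\sum_{b\notin V}x_b+\sum_{b\in V\setminus O}\xi_bx_b:\ 0\le\xi_b\le1\Big\}.$$

It is independent of $(x_b)_{b\in O}$. If it contains a fixed point $t$, then for every $u$

$$u^\top t\le\sum_{b\notin V}u^\top x_b+\sum_{b\in V\setminus O}(u^\top x_b)_+.$$

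For $u\in\mathcal U$ we have $\mathbf Ee^{(u^\top x_b)_+}\le2e^{c_b}$. Apply Markov's inequality and optimize over $u$ to get

$$\mathbf P\big(t\in\mathcal Z(O,V)\big)\le2^{|V\setminus O|}\,e^{c-\Psi(t)}.\tag{9.6}$$

For a tuple $A$ in $O$ of length $r$ and $\kappa\in\mathcal K(O,A)$, let $\pi_{A,\kappa}$ be the uniform distribution on the box

$$\Big\{\sum_{j=1}^rt_jx_{a_j}:\ |t_j|\le m^22^{\kappa_j}\Big\}.$$

With the convention $0\cdot\infty=0$, define

$$\Xi=\sum_{\substack{O\subseteq V\\|V|\le\ell}}\ \sum_A\ \sum_{\kappa\in\mathcal K(O,A)}\int\mathbf 1\big(t\in\mathcal Z(O,V)\big)\,e^{\Psi(t)}\,\pi_{A,\kappa}(dt),$$

where $A$ runs over the tuples in $O$ of lengths $1,\dots,D$. There are at most $m^{2D}-1$ of these.

Both the list and the boxes depend only on $(x_b)_{b\in O}$. Condition on these vectors and use Fubini's theorem, (9.4) and (9.6). This gives

$$\mathbf E\,\Xi\le e^c(m^{2D}-1)\,m^{5D}\sum_{|V|\le\ell}3^{|V|}\le e^c(m^{2D}-1)\,m^{5D}(3em/\ell)^\ell.\tag{9.7}$$

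Now take the sets produced by the procedure, and let $T=\sum_bq_bx_b$. If $r=0$, then $T=0$ and $e^{\Psi(T)}=1$. Otherwise $T$ is the center of the parallelepiped

$$\Pi=\Big\{\sum_{b\notin B}q_bx_b+\sum_{b\in B}\xi_bq_b^*x_b:\ 0\le\xi_b\le1\Big\}\subseteq E.$$

By Lemma 9.6(i), $\Pi\subseteq\mathcal Z(O,V)$. By (ii), it lies in the box of $(A,\kappa)$. By (iii),

$$\pi_{A,\kappa}(\Pi)\ge(2m^3)^{-r}\ge m^{-4D}.$$

By (iv), this box occurs in $\Xi$. Since $e^\Psi$ is convex and $\Pi$ is symmetric about $T$,

$$e^{\Psi(T)}\le\frac1{\pi_{A,\kappa}(\Pi)}\int_\Pi e^{\Psi}\,d\pi_{A,\kappa}\le m^{4D}\,\Xi.$$

Thus $e^{\Psi(T)}\le1+m^{4D}\Xi$ for every admissible output, however it was selected. Together with (9.7), this proves the first inequality.

For the second, $m\le3\ell/(2\delta)$ and $\delta\le1/2$ give

$$3em/\ell\le16/\delta\le\delta^{-5},\qquad m\le\delta^{-1-\log_22\ell}.$$

Moreover,

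$$11D(1+\log_22\ell)=11D\big(1+\log_22D+\log_2(4k+3)\big)\le11D\Big(1+\frac k{200}+\frac k{10}\Big)\le\ell.$$

Hence $m^{11D}\le\delta^{-\ell}$. $\square$

### 9.5 Proofs of Theorems 5.1 and 6.1

*Proof of Theorem 5.1.* At most $\ell$ groups have $q_b\ne1$, and each has weight at most $N/m+1$. So $N-\widetilde N\le\delta N+\ell$, which proves (i).

For (ii), the groups are deterministic, so the $x_b$ are independent. Let $\mathcal U$ consist of the vectors

$$u=\Big(-\log\int e^{a^\top t}F(dt),\ a\Big)$$

for which the integral is finite. The variables $g_i=u^\top(1,U_i)$ satisfy $\mathbf Ee^{g_i}=1$. Jensen's inequality gives $\mathbf Ee^{w_ig_i}\le1$, and hence $\mathbf Ee^{u^\top x_b}\le1$. Also

$$\Psi\Big(\sum_bq_bx_b\Big)=\widetilde N\,Q(\widetilde\theta,F).$$

Apply Theorem 9.7 with $c=0$. The tail bound follows from (2.1) and Markov's inequality.

For (iii), we go through the steps that are not plain arithmetic.

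- In step 2, finding $M$ is the minimization of an integer-valued submodular function whose values are computed by Gaussian elimination. Such a minimization takes polynomial time (Grötschel, Lovász and Schrijver, 1981). For rational input, $\log(\det\Gamma_{\rm in}/\mu^2)$ is polynomially bounded. By Lemma 9.1, so are the number of halvings and the bit lengths of the $s_b$.
- In step 3, a random split succeeds with probability above $1/2$. The basis exchanges are polynomially many, since each doubles a determinant of polynomial bit length.
- In step 4, the experiment of Lemma 9.4 only requires a random half of the rows, taken in random order. It yields a class satisfying (a) and (b) with probability at least $1/2$. There are at most $D$ passes.
- In step 5, (4.2) is a system of integer upper bounds on the $\nu_C$ and their differences. Its greatest solution is found by shortest paths. The anchors and the sets $B_C$ are found as in Lemma 9.5.

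Success in the two random steps is checked exactly by testing rational matrices for positive semidefiniteness. Repeating them until success gives polynomial expected time. $\square$

*Proof of Theorem 6.1.* With $\mathcal U$ and $g_i$ as above, the Cauchy–Schwarz inequality under $F$ gives $\mathbf Ee^{g_i/2}\le e^{\Delta_i/2}$. Hence $\mathbf Ee^{w_ig_i/2}\le e^{w_i\Delta_i/2}$. Apply Theorem 9.7 to $\frac12\mathcal U$ with $c_b=\frac12\sum_{i\in G_b}w_i\Delta_i$. The risk bound follows from Jensen's inequality and $\widetilde N\ge N/2$. $\square$
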